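# On the number of values of the Elo ratings for two players and round-robin tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

After $n$ games between two players, the unrounded logistic Elo rating has at most $2^n$ possible values. Krifa, Spinelli and Junca remarked, without proof, that equality is usual. Under their contractivity condition we prove that, for all but countably many K-factors and for every initial rating, there are at least $\frac78\,2^n$ values. The constant $7/8$ is optimal, and exceptional K-factors exist. For every K-factor in this range, the initial differences for which equality fails form a countable dense set. For $\mathcal N$ players, any K-factor and almost all initial ratings, we determine exactly which histories lead to the same ratings.

**AMS Classification:** 60J20, 11J81, 37H12

**Key words:** Elo, Markov chain, support, round-robin tournament, Ax–Schanuel theorem.

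**Contents**

1. Introduction
2. Two players
3. $\mathcal N$ players and round-robin tournaments

## 1 Introduction

An Elo rating summarizes a career in one number. We ask how much information this summary loses when the number is not rounded.

Krifa, Spinelli and Junca [10, §2.1] introduced the set $\mathcal D^n$ of possible rating differences of two players after $n$ games. They noted that $|\mathcal D^n|\le 2^n$, asserted that equality usually holds, and warned that values can be repeated. They proved that $\bigcup_n\mathcal D^n$ is unbounded, and hence infinite. Under their contractivity condition (2) below, we obtain the following results for two players.

- Outside a countable set of pairs (K-factor, initial difference), either $|\mathcal D^n|=2^n$ for all $n$, or $|\mathcal D^n|=2^n-2^{n-m}$ from some time $m\ge3$ on. So the upper bound cannot be improved by a factor smaller than $7/8$ for these pairs.
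- The value $m=3$ occurs, and some exceptional pair violates the resulting lower bound.
- For each K-factor, equality fails for a countable dense set of initial differences. For almost every initial difference, polynomially many digits of the rating determine all $n$ results.

The exceptional set is not explicit, so we cannot decide a prescribed case such as $K=20$ with equal initial ratings. There we prove a weaker exponential bound, and we prove equality assuming Schanuel's conjecture.

For $\mathcal N$ players with almost any initial ratings, we show that the current ratings determine who played whom, who won, and in which order, apart from the unavoidable ambiguities.

Convergence in law of the ratings is studied in [1, 2, 5, 12]. Cortez and Tossounian [5] prove that the limit has full support, Shah [13] studies the largest reachable rating, and Olesker-Taylor and Zanetti [12] use an upper bound on the number of reachable states. We know of no earlier exponential lower bound on that number.

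The closest work concerns another subject. A rating is a nested composition of sigmoids, and Sussmann [15], Fefferman [6], and Vlačić and Bölcskei [16] describe when two such networks agree at all inputs. Our statements for a fixed K-factor and generic initial ratings are of that kind. The bound $\frac78\,2^n$ needs more: we must control the inputs where two networks do agree, and show that one coincidence forces no independent one. We use Ax's theorem [3]. The idea of using it to confine exceptions to a countable set appears in Kirby [8].

The rest of this section fixes the model and two tools. Section 2 treats two players and Section 3 treats $\mathcal N$ players.

### 1.1 The Elo system for 2 players

Let $\sigma(y)=1/(1+e^{-y})$ and $c=\ln 10/400$. The bonus function is $b(D)=\sigma(cD)$. A game with result $S^n\in\{0,1\}$ changes the rating difference by
$$D^{n+1}=D^n+2K\,(S^n-b(D^n)).$$
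Put $x=cD^0$ and $h=2cK$. In these units a loss and a win act by
$$g_0(y)=y-h\sigma(y),\qquad g_1(y)=g_0(y)+h. \tag{1}$$
Throughout Section 2 we assume the contractivity condition of [10],
$$0<2K\sup b'<1,\qquad\text{that is,}\qquad 0<h<4. \tag{2}$$
For $\varepsilon\in\{0,1\}$ we then have
$$0<1-h/4\le g_\varepsilon'<1,\qquad g_{1-\varepsilon}(-y)=-g_\varepsilon(y). \tag{3}$$

### 1.2 The Bernoulli model

Results are independent, and each outcome of each game has positive probability. A two-player *history* is a word $w=\varepsilon_1\cdots\varepsilon_n$. We write $g_w=g_{\varepsilon_n}\circ\dots\circ g_{\varepsilon_1}$. The support of $D^n$ is
$$\mathcal D^n=\{g_w(x)/c:\ |w|=n\}.$$

### 1.3 The round-robin tournament

With $\mathcal N$ players, a game between $i$ and $j$ has scores $S_{ij}=1-S_{ji}\in\{0,1\}$. If ratings are updated *after each match*, it transfers $K(S_{ij}-b(R_i-R_j))$ points from $j$ to $i$. If they are updated *after each tournament*, in which every pair meets once, then
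$$R_i^{n+1}=R_i^n+K\sum_{j\ne i}\big(S_{ij}^n-b(R_i^n-R_j^n)\big). \tag{4}$$
The *score vector* of the tournament is $(\sum_{j\neq i}S_{ij}^n)_i$.

### 1.4 Two independence results

Let $\mathcal M$ be the field of quotients of real-analytic functions on a connected open subset of some $\mathbb R^d$. A family of analytic functions is *free* if no nontrivial rational linear combination of it is constant. We write $\operatorname{td}$ for transcendence degree over $\mathbb R$.

**Theorem 1.1 (Ax [3, Theorem 3]; see [8, Theorem 5.1])** *If $\lambda_1,\dots,\lambda_r$ are free, then*
$$\operatorname{td}\,\mathbb R(\lambda_1,\dots,\lambda_r,e^{\lambda_1},\dots,e^{\lambda_r})\ \ge\ r+\operatorname{rank}(\partial_j\lambda_i).$$

The next lemma is a form of the classical linear independence of sigmoids [15].

**Lemma 1.2** *Let $L$ be a subfield of $\mathcal M$, and $\Lambda'$ a $\mathbb Q$-vector space of analytic functions with $e^{\Lambda'}\subset L$. Let $\lambda_1,\dots,\lambda_r$ be analytic functions whose exponentials are algebraically independent over $L$. Let $v_1,\dots,v_k$ lie in $\Lambda'+\sum\mathbb Q\lambda_i$ but not in $\Lambda'$, with $v_i\ne\pm v_j$ for $i\neq j$. If $a_j\in L$ and $\sum a_j\sigma(v_j)\in L$, then all $a_j$ vanish.*

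**Proof:** Suppose not, and discard the zero terms. After dividing the $\lambda_i$ by an integer, write $v_j=\mu_j+n_j\cdot\lambda$ with $\mu_j\in\Lambda'$ and $n_j\in\mathbb Z^r\setminus\{0\}$. The relation is a rational identity over $L$ in the $e^{\lambda_i}$. It therefore remains true when $e^{\lambda_i}$ is replaced by $e^{\theta_iz}$, where $z$ is real and the $\theta_i$ are rationally independent reals.

Evaluate at a point where all coefficients are defined, and where neither the $a_j$ nor the nonzero functions among the $\mu_i\pm\mu_j$ vanish. We obtain
$$\sum_j A_j\,\sigma(\alpha_jz+\tau_j)=\text{constant},$$
with $A_j\alpha_j\ne0$ and with real pairs $(\alpha_j,\tau_j)$ that are distinct up to sign. Since $\sigma(-y)=1-\sigma(y)$, we may assume that all $\alpha_j>0$. If $\alpha_j$ is maximal, the $j$th term is the only one with a pole at $z=(\mathrm i\pi-\tau_j)/\alpha_j$. This is a contradiction. $\square$

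## 2 Two players

### 2.1 The number of values

**Theorem 2.1 (Cardinality of $\mathcal D^n$)** *Let $K$ range over the values satisfying (2).*

*(i) For all pairs $(K,D^0)$ outside a countable set, there is $m\in\{3,4,\dots,\infty\}$ such that*
$$|\mathcal D^n|=\begin{cases}2^n,& n<m,\\ 2^n-2^{n-m},& n\ge m.\end{cases} \tag{5}$$
*In particular, for all but countably many $K$,*
$$\tfrac78\,2^n\le|\mathcal D^n|\le2^n\qquad\text{for every }D^0\text{ and every }n. \tag{6}$$

*(ii) For each $K$ and all but countably many $D^0$, distinct histories, of any lengths, give distinct ratings. The same holds for each $D^0$ and all but countably many $K$.*

The proof occupies this subsection and the next. We allow $h$ and $x$ to be either numbers or analytic functions on an open interval, always with $0<h<4$.

**The graph of values.** Let $V$ be the set of all $g_w(x)$, including $x$. For each $v\in V$ and $\varepsilon\in\{0,1\}$, draw an edge $(v,\varepsilon)$ from $v$ to $g_\varepsilon(v)$. By (3), the same rule defines a graph on $V\cup(-V)$, which has the symmetry $(v,\varepsilon)\mapsto(-v,1-\varepsilon)$.

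A *circulation* is a finitely supported rational function $\gamma$ on the edges such that inflow equals outflow at every vertex. Let $\beta$ be the dimension of the space of circulations on $V$. This is the number of edges outside a spanning tree, so
$$\beta=\operatorname{indeg}(x)+\sum_{v\ne x}(\operatorname{indeg}(v)-1). \tag{7}$$
Thus $\beta=0$ exactly when all the $g_w(x)$ are distinct.

**Lemma 2.2** *If $h,x$ are numbers and $\beta\le1$, then (5) holds for some $m\in\{3,4,\dots,\infty\}$.*

**Proof:** We may suppose that two distinct words of equal length give the same value. The difference of the edge counts of the two walks is a circulation $\gamma$ of total sum zero.

Suppose $\gamma=0$, and let $v$ be the vertex where the walks first separate. Each walk must later return to $v$, in order to use the edge chosen by the other. Stopping at the first returns gives two closed walks. One uses $(v,0)$ but not $(v,1)$, and the other does the opposite. This contradicts $\beta\le1$.

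So $\gamma$ spans the circulations, and all of them have sum zero. Hence all walks from $x$ to a given vertex have the same length, and no edge enters $x$. By (7), one vertex has indegree 2 and the remaining ones have indegree 1. If that vertex is at level $m$, then $|\mathcal D^n|=2|\mathcal D^{n-1}|-\mathbf 1_{n=m}$, which gives (5).

Finally, with $y=g_0(x)$, (3) gives
$$g_0(y)<g_0(y+h)<g_0(y)+h<g_0(y+h)+h.$$
So $|\mathcal D^2|=4$ and $m\ge3$. $\square$

**Lemma 2.3** *Let $\gamma$ be a circulation on $V\cup(-V)$, with outflow $a(v)=\gamma(v,0)+\gamma(v,1)$. Then $\sum_va(v)\sigma(v)\in\mathbb Q$. If $\gamma\ne0$, then $a$ is nonzero at two vertices at least.*

**Proof:** The balance condition gives $\sum\gamma(v,\varepsilon)(g_\varepsilon(v)-v)=0$. Dividing by $h$ yields $\sum a(v)\sigma(v)=\sum\gamma(v,1)$.

Suppose that $a$ vanishes outside one vertex $v$. The total inflow into $v+h\mathbb Z$ is $a(v)$. Both edges leaving a vertex $u$ end in $g_0(u)+h\mathbb Z$, so this inflow is also the sum of $a(u)$ over those $u$ with $g_0(u)\in v+h\mathbb Z$. Since $0<\sigma<1$, the vertex $v$ is not among them. Hence $a=0$, that is, $\gamma(u,0)=-\gamma(u,1)$ for all $u$.

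If $\gamma\neq0$, choose $u$ with $\gamma(u,1)\ne0$ and $g_0(u)$ maximal. For functions, compare the values at one fixed point. As $g_0$ is injective, the inflow at $g_0(u)+h$ is $\gamma(u,1)\neq0$. This contradicts $a=0$. $\square$

### 2.2 At most one cycle along a curve of parameters

**Proposition 2.4** *Let $h,x$ be analytic functions on an open interval, not both constant, with $0<h<4$. Then $\beta\le1$. If one of them is constant, then $\beta=0$.*

**Proof:** Let $\Lambda$ be the $\mathbb Q$-span of $h$ and $V$, and let $E=\mathbb R(e^\Lambda)$. By (1),
$$V\subset x+hE. \tag{8}$$
Define $\Lambda_n$ and $E_n$ in the same way, using only words of length at most $n$. Let $d_n\geq 1$ be the dimension of $\Lambda_n$ modulo constants. Then $\operatorname{td}E_n\le d_n$. Since $\Lambda_n\subset E_n(h,x)$, Theorem 1.1 gives
$$\operatorname{td}E_n(h,x)\ge d_n+1.$$

Call $r-\operatorname{td}\mathbb R(e^{\lambda_1},\dots,e^{\lambda_r})$ the *defect* of a free family $\lambda_1,\dots,\lambda_r$ in $\Lambda$. Completing the family to a basis modulo constants shows that its defect is at most $d_n-\operatorname{td}E_n$ for all large $n$. We deduce three facts.

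- (A) The functions $h$ and $x$ are not both in $E$.
- (B) Every defect is at most 1.
- (C) If some defect equals 1, then $h,x$ are algebraically independent over $E$.

**Case 1: $h,x$ are algebraically dependent over $E$.** This includes the case where one of them is constant. By (C), all defects vanish. Lemma 2.3 and Lemma 1.2, with $L=\Lambda'=\mathbb R$, show that every circulation on $V\cup(-V)$ satisfies
$$a(v)=a(-v)\quad\text{for every nonconstant vertex }v. \tag{9}$$

Suppose first that $V\cap(-V)=\emptyset$. The outflow of a circulation on $V$ is then supported on constant vertices. By (8) and (A), there is at most one such vertex. Lemma 2.3 gives $\beta=0$.

Suppose now that $V\cap(-V)\ne\emptyset$. By (8), $x\in hE$. Hence $V\subset hE$, and $h\notin E$ by (A). In particular $h$ is not constant, and the only possible constant vertex is $0$. So (9) holds at all vertices. A circulation that is odd under the symmetry also satisfies $a(-v)=-a(v)$, and therefore vanishes by Lemma 2.3.

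The graph on $V\cup(-V)$ is connected, so it is exhausted by finite connected symmetric subgraphs. Take one with $2e$ edges and $2\nu+\phi$ vertices, where $\phi=1$ if it contains $0$ and $\phi=0$ otherwise. Its odd circulations are the solutions of $\nu$ linear equations in $e$ unknowns, since balance at $0$ is automatic. Thus $e\le\nu$. Its space of circulations has dimension
$$2e-(2\nu+\phi)+1\le1-\phi.$$
Hence $\beta\le1$. If $x$ is constant, then $x=0$ and $\beta=0$.

**Case 2: $h,x$ are algebraically independent over $E$.** By (8), no vertex is constant and no two vertices of $V$ are opposite. Enumerate $V$ without repetition as $v_0=x,v_1,\dots$, in order of distance from $x$ along directed edges. Put
$$s_j=\sigma(v_j),\qquad y_j=g_0(v_j),\qquad y_{-1}=x.$$
Choose a parent index $\pi(j)<j$ such that $v_j\in\{y_{\pi(j)},\,y_{\pi(j)}+h\}$, with $\pi(j)=-1$ only for $j=0$.

A *relation* is a finitely supported rational sequence $(a_j)$ with $\sum a_js_j\in\mathbb Q$. By Lemma 2.3, it suffices to show that the relations form a space of dimension at most 1. Lemma 1.2 gives the following rule, for any subspace $\Lambda'\subset\Lambda$.

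> $(*)$ If the $e^{\lambda_i}$ are algebraically independent over $\mathbb R(e^{\Lambda'})$, a relation involving only vertices in $\Lambda'+\sum\mathbb Q\lambda_i$ involves only vertices in $\Lambda'$.

Suppose there are two independent relations. Let $l$ be minimal such that the relations supported in $\{0,\dots,l\}$ form a plane $\mathcal R$. Those supported in $\{0,\dots,l-1\}$ are the multiples of one relation $a\ne0$. Put
$$T=\operatorname{supp}a,\qquad k=\max T,\qquad P=\pi(T).$$

*Step 1: a basis.* Since $hs_j=v_j-y_j$, the families $(h,y_{-1},\dots,y_{l-1})$ and $(h,x,hs_0,\dots,hs_{l-1})$ differ by an invertible triangular rational matrix. Also, $1,h,x$ are linearly independent over $E$. So, up to a factor, the only rational dependence modulo constants in the first family is
$$\sum_{j\in T}a_j(v_j-y_j)\in\mathbb Qh. \tag{10}$$
The coefficient of $y_k$ in it is $-a_k\ne0$. Therefore
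$$B=\{h\}\cup\{y_p:\ -1\le p<l,\ p\ne k\}$$
is free, and its span contains $v_0,\dots,v_l$.

*Step 2: some index of $T\setminus\{k\}$ is not in $P$.* Suppose $T\setminus\{k\}\subset P$. Since $\pi(\min T)\in P\setminus T$, the map $\pi$ is injective on $T$. Replacing $y_{\pi(j)}$ by $v_j$ for each $j\in T$ turns $B$ into another basis of its span.

The relation $a$ makes the $e^{v_j}$, $j\in T$, algebraically dependent. By (B), they have transcendence degree $|T|-1$, and the exponentials of the other basis elements are algebraically independent over them.

Let $\Lambda'$ be the span of the $v_j$, $j\in T$. Among $v_0,\dots,v_l$, it contains these vertices and at most one other, whose parent index must be $k$. Apply $(*)$ to an element of $\mathcal R\setminus\mathbb Qa$. This relation involves $v_l$, so $v_l\in\Lambda'$ and its support lies in $T\cup\{l\}$. Thus $s_l$ is a rational affine function of $(s_j)_{j\in T}$, and
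$$v_l=\sum_{j\in T}\alpha_jv_j,\qquad\alpha_j\in\mathbb Q,\qquad\sum\alpha_j=1.$$
The last equality follows by comparing the coefficients of $x$ in (8). For a common denominator $M$ of the $\alpha_j$, we get
$$\Big(\frac{s_l}{1-s_l}\Big)^M=\prod_{j\in T}\Big(\frac{s_j}{1-s_j}\Big)^{M\alpha_j}. \tag{11}$$
All the functions $s_j$ and $1-s_j$ in (11) are rational polynomials of degree one in the independent variables $(s_j)_{j\in T\setminus\{k\}}$.

We claim that, for each $j\in T$, one of $s_j,1-s_j$ is proportional to none of the $s_i,1-s_i$ with $i\in T\setminus\{j\}$. Indeed, such a proportionality is a relation supported on $\{i,j\}$, so it forces $T=\{i,j\}$. If both $s_j$ and $1-s_j$ were proportional to members of $\{s_i,1-s_i\}$, adding them would show that both factors equal 1. This would give $v_j=\pm v_i$, which is impossible.

By unique factorization in (11), at most two $\alpha_j$ are nonzero, and they equal $\pm1$. Their sum is 1, so exactly one is nonzero. Then $v_l=v_j$ for some $j<l$, a contradiction.

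*Step 3: every nonzero $a'\in\mathcal R$ has $\pi(\operatorname{supp}a')=P$.* Put $P'=\pi(\operatorname{supp}a')$. If $k\notin P'$, rule $(*)$ shows that
$$\text{each }e^{y_p},\ p\in P',\text{ is algebraic over }\mathbb R\big(e^h,\ e^{y_{p'}}:p'\in P'\setminus\{p\}\big). \tag{12}$$
This applies to $a$. Together with (B), it has two consequences.

- (D) For $p\in P$, the exponentials of $B\setminus\{y_p\}$ are algebraically independent.
- (E) For $y_p\in B$ with $p\notin P$, the function $e^{y_p}$ is transcendental over the exponentials of $B\setminus\{y_p\}$, since these are already dependent.

Take $i\in T\setminus(P\cup\{k\})$, as given by Step 2. By (10), the coefficient of $y_i$ in the expansion of $y_k$ is $-a_i/a_k\ne0$. Use (E) and $(*)$, with $\Lambda'$ the span of $B\setminus\{y_i\}$. Neither $y_k$ nor $y_k+h$ lies in $\Lambda'$, so $k\notin P'$ for every $a'$. Thus (12) always holds. Then (D) gives $P\subset P'$, and (E) gives $P'\subset P$.

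*Step 4: the contradiction.* By Step 3, for each $p\in P$ the restriction of the plane $\mathcal R$ to the indices in $\pi^{-1}(p)$ is injective. There are at most two such indices, hence exactly two. With $q=e^h$ and $Y_p=e^{y_p}$, put
$$U_p=\big(\sigma(y_p),\sigma(y_p+h)\big)=\Big(\frac{Y_p}{1+Y_p},\frac{qY_p}{1+qY_p}\Big).$$
Fix $p_0\in P$. Two independent relations of $\mathcal R$ can be written as
$$U_{p_0}=u+\sum_{p\in P\setminus\{p_0\}}M_pU_p,\qquad u\in\mathbb Q^2,\quad M_p\in GL_2(\mathbb Q). \tag{13}$$
The sum is not empty, because no vertex is constant. Each $U_p=(s,s')$ lies on the conic
$$s'(1-s)=q\,s(1-s'). \tag{14}$$

By (D), substituting (13) into (14) gives an identity in the independent variables $q$ and $Y_p$, $p\neq p_0$. Let each $Y_p$ tend to $0$ or to $\infty$. For every $Q\subset P\setminus\{p_0\}$, the point $u+\sum_{p\in Q}M_p(1,1)$ then satisfies (14) for all $q>0$. It is therefore $(0,0)$ or $(1,1)$. Hence the nonzero vectors $M_p(1,1)$ all equal one vector $\delta$. Two indices would give three distinct points $u,u+\delta,u+2\delta$. So $P=\{p_0,p\}$.

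Now $(s,s')=U_{p_0}$ is an invertible affine function of the algebraically independent pair $(r,r')=U_p$, and
$$\frac{s'(1-s)}{s(1-s')}=\frac{r'(1-r)}{r(1-r')}.$$
Both fractions are reduced, so $s$ is proportional to $r$ or to $1-r'$. In the first case $1-s$ depends only on $r$, so it is proportional to $1-r$, and $s=r$. In the second case $1-s$ is proportional to $r'$, and $s=1-r'$. Thus $y_{p_0}=y_p$ or $y_{p_0}=-y_p-h$. Both contradict the freeness of $B$. $\square$

**Proof of Theorem 2.1:** Two distinct analytic functions on an interval agree at only countably many points. So, on a nonconstant analytic arc $t\mapsto(h(t),x(t))$, evaluation at $t$ is an isomorphism of graphs for all but countably many $t$. Applying Proposition 2.4 to horizontal and vertical lines proves (ii).

In particular, for $w\ne w'$, the analytic function $F(h,x)=g_w(x)-g_{w'}(x)$ is not identically zero on $(0,4)\times\mathbb R$. At each zero of $F$, some derivative $\partial^\alpha F$ vanishes and has nonzero gradient. By the implicit function theorem, the zeros of $F$ are covered by countably many nonconstant analytic arcs.

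Collect these arcs for all $w\neq w'$. Outside them, $\beta=0$. On each of them, $\beta\le1$ except at countably many points. Lemma 2.2 gives (i). $\square$

### 2.3 Sharpness

**Proposition 2.5 (The constant and the exceptions)** *For uncountably many $K$ satisfying (2), there is $D^0$ such that $|\mathcal D^n|=\frac78\,2^n$ for all $n\ge3$. There is also a $K$ satisfying (2) for which (6) fails at $D^0=0$.*

**Proof:** By (1) and (3),
$$-g_{001}(0)=g_{110}(0)=h\big(\tfrac32-\sigma(h/2)-\sigma(g_{11}(0))\big).$$
This is positive for small $h$. It is negative for $2\ln3\le h<4$, because $g_{11}(0)>h/2$ and $\sigma(\ln3)=3/4$.

As $x\to+\infty$, we have $g_{110}(x)-g_{001}(x)\to h$. So for each $h\in[2\ln3,4)$ these two histories agree at some $x$. For all but countably many such $h$, (5) holds there with $m=3$.

There is also an $h$ with $g_{110}(0)=g_{001}(0)=0$. For $D^0=0$, we then have $0\in\mathcal D^3$ and $|\mathcal D^3|\le7$. Hence $|\mathcal D^6|\le7+6\cdot8=55<\frac78\,2^6$. $\square$

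**Proposition 2.6 (Every K-factor)** *Assume (2), and put $\lambda=1-h\sigma'(h)<1$.*

*(i) For every $D^0$ there is $C'>0$ such that $|\mathcal D^n|\ge C'\lambda^{-n}$ for all $n$.*

*(ii) The set of $D^0$ such that $|\mathcal D^n|<2^n$ for some $n$ is countable and dense.*

**Remark 2.1** *For $K=20$, we have $\lambda^{-1}>1.06$.*

**Proof:** Let $J=[-h,h]$. Then $g_0(J)\supset[-h,0]$ and $g_1(J)\supset[0,h]$. Going backwards, every $z\in J$ is the endpoint of a trajectory of length $n$ contained in $J$. Let $w(z,n)$ be its word.

Apply this word to a point $x$ of a fixed compact interval $I$, and let $d_t$ be the distance between the two trajectories. Then
$$d_{t+1}\le\big(1-h\sigma'(h+d_t)\big)d_t.$$
So $d_t$ decreases geometrically, uniformly in $x,z,n$. Since $\sigma'$ is Lipschitz and $\sum d_t$ is bounded, multiplying these inequalities gives
$$|g_{w(z,n)}(x)-z|\le C\lambda^n\qquad(x\in I,\ z\in J). \tag{15}$$
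Thus $J$ is covered by $|\mathcal D^n|$ intervals of length $2C\lambda^n$, which proves (i).

Countability in (ii) follows from Theorem 2.1. For density, let $I=[x',x'']$ with $x'<x''$. The iterates $g_1^j$ tend to $+\infty$ uniformly on $I$. Hence $g_1^j(x')=o(j)$, and $(g_1^j)'\ge e^{-o(j)}$ on $I$.

A loss lowers a positive value by an amount between $h/2$ and $h$. So there is $k=o(j)$ such that the word $w=1^j0^k$ satisfies $g_w(x')\in(-h,0]$. With $n=j+k$, (3) shows that $g_w(I)$ has length at least $e^{-o(n)}$.

For large $j$, apply (15) to $z=g_w(x')+2C\lambda^n\in J$. The word $w'=w(z,n)$ maps $I$ into the interior of $g_w(I)$. Therefore $g_w-g_{w'}$ changes sign on $I$. $\square$

### 2.4 Finite precision

We now bound the number of digits needed to distinguish all histories. Excluding parameters to obtain separation is standard for self-similar sets, see Hochman [7]. The input here is a complex critical point of the Elo map.

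**Proposition 2.7 (Polynomially many digits)** *For each $K$ satisfying (2), there is $A$ with the following property. For almost every $D^0$ and all sufficiently large $n$, distinct histories of length $n$ give values of $D^n$ at least $\exp(-n^A)$ apart.*

**Proof:** We use the minimum modulus theorem [11, Chapter I, Theorem 11] in the following form. Let $\Phi$ be holomorphic with $|\Phi|\le1$ on $|z-z_0|\le2eR$, let $|\Phi(z_0)|\ge e^{-M}$, and let $0<\eta\le1$. Then
$$|\Phi(z)|\ge\exp\big(-(5+\ln(1/\eta))M\big) \tag{16}$$
on $|z-z_0|\le R$, outside discs whose radii sum to at most $4\eta R$.

Below, $C$ denotes constants depending only on $h$. For $z=\xi+\mathrm i\tau$ with $|\tau|<\pi$,
$$\rho(z):=h|\sigma'(z)|=\frac{h}{2(\cosh\xi+\cos\tau)},\qquad\operatorname{Im}g_\varepsilon(z)=\tau-\rho(z)\sin\tau.$$
Define $0<\theta<\theta'<\pi$ by $\rho(\mathrm i\theta)=1$ and $\rho(\mathrm i\theta')=2$. On the strip $\Sigma=\{|\operatorname{Im}z|<\theta'\}$, the function $\sigma$ is bounded and the maps $g_\varepsilon$ do not increase $|\operatorname{Im}z|$. Moreover $g_\varepsilon'(\mathrm i\theta)=0$.

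Write two distinct words of length $n$ as $u0v$ and $u1v'$. Their values differ by $\Delta(y)$, where
$$y=g_{u0}(x),\qquad\Delta(z)=g_v(z)-g_{v'}(z+h).$$
If $v$ is empty, then $\Delta=-h$ and there is nothing to prove. Otherwise $|\Delta|\le Cn$ on $\Sigma$, and $\Delta'(\mathrm i\theta)=-g_{v'}'(h+\mathrm i\theta)$.

We have $\rho(h+\mathrm i\theta)<1$. All later points of the orbit of $h+\mathrm i\theta$ satisfy $|\operatorname{Im}z|\le\tau_1$, for a fixed $\tau_1<\theta$. So $\rho$ stays uniformly below 1 along this orbit, and $|\Delta'(\mathrm i\theta)|\ge e^{-Cn}$.

Put $R=(\theta'-\theta)/10$, and normalize $\Phi=\Delta/(Cn)$ so that $|\Phi|\le1$. By Cauchy's estimate, $|\Phi|\ge e^{-Cn}$ at some point within $R/4$ of $\mathrm i\theta$.

This bound can be moved. Suppose $|\operatorname{Im}\zeta|\le\theta$, and $|\Phi|\ge e^{-M}$ somewhere within $R/4$ of $\zeta$. If $|\zeta'-\zeta|\le R/2$, then (16) with $\eta=1/100$ gives $|\Phi|\ge e^{-10M}$ somewhere within $R/4$ of $\zeta'$. Any real $\zeta$ with $|\zeta|\le2\ln n$ is reached in $O(\ln n)$ such steps. So, for large $n$, we have $|\Phi|\ge\exp(-n^{A_0})$ somewhere within $R/4$ of it, where $A_0$ depends only on $h$.

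Apply (16) again with $\eta=e^{-n^2}$. The set of $y\in[-2\ln n,2\ln n]$ where $|\Delta(y)|<\exp(-n^{A_0+3})$ has measure $O(e^{-n^2}\ln n)$.

Now restrict $x$ to a bounded interval. By (1), $e^{\pm g_\varepsilon(t)}\le e^{\pm t}+C$ for real $t$. Hence $|y|\le2\ln n$ for large $n$, in agreement with [10, Proposition 2.2]. Also $dy/dx\ge(1-h/4)^n$. Summing over at most $4^n$ pairs of words, the bad values of $x$ have measure $O(C^ne^{-n^2})$. The Borel–Cantelli lemma concludes the proof. $\square$

### 2.5 Rational parameters

Schanuel's conjecture, which is open, asserts that $\mathbb Q(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})$ has transcendence degree at least $r$ over $\mathbb Q$ whenever the $z_i$ are rationally independent. Only the next statement depends on it.

**Proposition 2.8 (Conditional)** *Assume Schanuel's conjecture and (2). Let $K$ and $D^0$ be rational, with $D^0$ not a nonzero multiple of $400$. Then distinct histories give distinct ratings.*

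**Proof:** Here $h$ and $x$ lie in $\Lambda'=\mathbb Q\ln10$. Take a basis $\ln10,\lambda_1,\dots,\lambda_r$ of the $\mathbb Q$-span of $h$ and the $g_w(x)$, $|w|\le n$. By (1), the $\lambda_i$ are algebraic over $\mathbb Q(\ln10,e^{\lambda_1},\dots,e^{\lambda_r})$. The conjecture therefore makes the $e^{\lambda_i}$ algebraically independent. So Lemma 1.2 applies, with $L$ the field of real algebraic numbers.

Let $D^0\ne0$. Then $\sigma(x)\in L\setminus\mathbb Q$. We show by induction that $1$ and the $\sigma(g_w(x))$, $|w|<n$, are rationally independent. This holds for $n=1$. Suppose it holds for $n$. We have
$$g_w(x)/h\in\mathbb Q-\sum_{u\text{ proper prefix of }w}\sigma(g_u(x)),$$
and changing only the last letter changes the value by $h$. Hence the $g_w(x)$ with $1\le|w|\le n$ are distinct, lie outside $\Lambda'$, and include no opposite pair. Lemma 1.2 gives the assertion for $n+1$. Thus all values are distinct.

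If $D^0=0$, apply this to the initial difference $K<400$. The values reached from $K$ are distinct and nonzero, and include no opposite pair. Those reached from $-K$ are their opposites. $\square$

## 3 $\mathcal N$ players and round-robin tournaments

When ratings are updated after each match, a history is a finite sequence of pairs (winner, loser). Exchanging two consecutive games with no common player does not change the ratings. Call two histories *equivalent* if they differ by such exchanges.

When ratings are updated by (4), call two histories *equivalent* if they have the same sequence of score vectors.

**Theorem 3.1 (The ratings determine the history)** *Let $\mathcal N\ge2$ and $K>0$, and fix either update rule. For almost every $R^0\in\mathbb R^{\mathcal N}$, two finite histories give the same vector of ratings if and only if they are equivalent.*

**Proof:** Equivalent histories give the same ratings. For the converse, put $\kappa=cK$ and regard $r_i=cR_i$ as an analytic function of $x=cR^0$. There are countably many pairs of histories, and a nonzero analytic function vanishes on a null set. So it suffices to consider two histories whose final ratings agree identically in $x$.

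Let $\Lambda$ be the $\mathbb Q$-span of all initial and intermediate ratings in the two histories. Let $d$ be its dimension modulo constants, and $E=\mathbb R(e^\Lambda)$. Since $\Lambda\subset E(x_1,\dots,x_{\mathcal N})$, Theorem 1.1 with rank $\mathcal N$ gives $\operatorname{td}E=d$. So Lemma 1.2 applies with $L=\Lambda'=\mathbb R$.

The *gap* of a game of $i$ against $j$, seen from $i$, is the function $\delta=r_i-r_j$ used in its update. It differs from $x_i-x_j$ by a bounded function, so it is nonconstant and determines $(i,j)$. At any time,
$$r_i=x_i+\kappa W_i-\kappa\sum_{\delta\in G_i}\sigma(\delta), \tag{17}$$
where $W_i$ counts the wins of $i$ and $G_i$ is the multiset of past gaps seen from $i$. No two of these gaps are opposite. By Lemma 1.2, the final multisets $G_i$ agree in the two histories.

Each gap $r_i-r_j$ also determines the multiset $G_i$ at the time it was used. Indeed, by (17), an earlier game of $i$ against a third player contributes $-\kappa\sigma(\delta)$, and one against $j$ contributes $\kappa-2\kappa\sigma(\delta)$. The other terms concern games without $i$, so nothing cancels.

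In particular, each gap determines how many games of $i$ had already been rated. Hence the two histories give each player the same opponents and gaps, at the same stages of that player's career.

*Update after each tournament.* The histories have the same length and the same rating differences before each tournament. The sum of the ratings is conserved, so all intermediate ratings agree. By (4), the score vectors agree.

*Update after each match.* Suppose the first history begins with a game between $i$ and $j$. In the second history, the first game of $i$ is then against $j$, and it is also the first game of $j$. It can be moved to the front by exchanges, which preserve all gaps. Repeating this, we may assume that the histories have the same schedule and the same gaps.

Let $\Delta$ be the difference of their current rating vectors. Before a game between $i$ and $j$, equality of the gaps gives $\Delta_i=\Delta_j$. If the two results are $S$ and $S'$, the game adds to $\Delta$ the vector $\kappa(S-S')(e_i-e_j)$, which is orthogonal to $\Delta$. So $\|\Delta\|^2$ increases by $2\kappa^2(S-S')^2$. Since it starts and ends at zero, all results agree. $\square$

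**Remark 3.1** *Some initial ratings must be excluded. If four players start equal, "1 beats 2, 3 beats 4" and "1 beats 4, 3 beats 2" give the same ratings.*

We can now count the values in the three schemes simulated in [10, §3].

**Corollary 3.2** *For every $K>0$ and almost every $R^0$, the numbers of possible rating vectors are as follows.*

- *Matchmaking, $n$ games with every pairing possible: the coefficient of $z^n$ in*
$$\Big(\sum_{0\le k\le\mathcal N/2}\frac{(-1)^k\,\mathcal N!}{k!\,(\mathcal N-2k)!}\,z^k\Big)^{-1}.$$
- *$n$ round-robin tournaments, updated after each tournament: $F_{\mathcal N}^{\,n}$, where $F_{\mathcal N}$ is the number of forests on $\mathcal N$ labelled vertices.*
- *$n$ round-robin tournaments with a fixed calendar, updated after each match: $2^{n\mathcal N(\mathcal N-1)/2}$.*

*For three players these numbers are $6^n$, $7^n$ and $8^n$.*

**Proof:** By Theorem 3.1, we count equivalence classes. By Cartier and Foata [4], words modulo commutations have generating function $1/\sum_k(-1)^kc_kz^k$, where $c_k$ counts the sets of $k$ pairwise commuting letters. Here $c_k=\mathcal N!/(k!(\mathcal N-2k)!)$. The number of score vectors of a tournament on $\mathcal N$ labelled players is $F_{\mathcal N}$ [9, 14]. Finally, exchanges preserve the sequence of results of each pair, so equivalent histories with the same calendar are identical. $\square$

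## Conclusion

For two players in the contractive range, the bound $|\mathcal D^n|\le2^n$ of [10] is correct up to the optimal factor $7/8$, for every initial rating and all but countably many K-factors. Coincidences occur for a dense set of initial ratings, but outside a countable set of parameters the graph of values has at most one cycle. For any number of players and almost all initial ratings, unrounded Elo ratings lose only the information described in Theorem 3.1.

Two questions remain open. Under (2), is $|\mathcal D^n|/2^n$ bounded away from zero for the exceptional parameters too? Can the $n^A$ digits of Proposition 2.7 be reduced to $O(n)$?
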